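# SHORT PROOFS OF THE CONSISTENCY OF CROSS VALIDATION FOR PENALIZED WAVELET ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechevsky and Ramsay (1999) proved that cross validation is consistent for the linear wavelet shrinkage estimator generated by a Besov penalty. Their result has a regression version and a density version. We give short proofs of both, under their hypotheses, for compactly supported orthonormal wavelets. In regression with finest level $2^{j_1}=o(n)$, one application of the Cauchy–Schwarz inequality compares the expected criterion with the risk, uniformly in the smoothing parameter. For a bounded, compactly supported density in $B^{s'}_{22}$, with the original restrictions on the resolution levels, the error of the criterion is an exact sum of three terms whose second moments are bounded directly. Applied level by level, the same bounds give uniformity over all level-dependent shrinking factors in $[0,1]$.

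*Mathematics Subject Classification:* Primary 62G07, 62G08; Secondary 42C40, 62G20.

*Key Words and Phrases:* penalized wavelet estimation, generalized full cross validation, least-squares cross validation, Hoeffding decomposition.

## 1. INTRODUCTION

The main body of this paper contains the definitions, statements and comments. All proofs are in Appendix A.

We are concerned with the central result of Dechevsky and Ramsay (1999), cited below as DR: cross validation is a consistent way to choose the smoothing parameter of their penalized wavelet estimator. They state it once for each of two models, as their Theorems 2 and 6.

In the *regression model* one observes $y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, at the points $x_i=a_1+(a_2-a_1)i/n$ of $I=[a_1,a_2]$. The errors have mean zero and variance $\delta^2>0$. DR take them i.i.d.; we only need them to be uncorrelated.

In the *density model* one observes i.i.d. variables $X_1,\dots,X_n$, $n\ge2$. Their density $f$ is, as in DR, compactly supported, and we let $I=[a_1,a_2]$ contain its support.

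The simplification comes from three observations.

(a) In regression the fitted vector lies in a fixed subspace of dimension $o(n)$. The noise may be projected onto this subspace before its covariance with the fit is bounded. This replaces the analysis of the singular values of the influence matrix.

(b) In density estimation every cross term is controlled by the inequality $\int g^2f\le\|f\|_\infty\int g^2$. No count of overlapping pairs of wavelets is required.

(c) The upper and lower bounds needed for sums of squared wavelets hold pointwise. Neither quadrature estimates nor an averaging lemma for periodic functions is required.

We use no lemma of DR. Apart from elementary probability and the defining properties of the wavelet basis, the only input is the standard coefficient description (2) of Besov spaces, and it is used only for densities. The other results of DR, on the existence and behaviour of the minimizers and on convergence in Besov norms, are not treated here.

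Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the two consistency theorems, and Section 5 the extension to vector parameters.

## 2. CROSS VALIDATION AND RISK

The model for the regression result is the theorem of Craven and Wahba (1979) on generalized cross validation; see also Wahba (1990), Section 4.4. One bounds the relative difference between the expected criterion and the risk, and then compares their minimizers. We keep this scheme. Full cross validation is due to Bunke, Droge and Polzehl (1993); see also Droge (1996). DR, building on Dechevsky and Penev (1998), treated its generalized form, and it was their idea to exploit the small rank of the influence matrix. The link between the trace of that matrix and the covariance of noise and fit goes back to Mallows (1973) and Efron (1986). Optimality of the minimizer of the *random* criterion is a different question, studied for example by Li (1987) and, for wavelet regularization, by Amato and De Canditiis (2001).

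The density criterion is that of Rudemo (1982) and Bowman (1984). Its analysis through a linear and a degenerate quadratic part rests on the decomposition of Hoeffding (1948) and is classical for kernel estimators (Hall (1983), Stone (1984)). Tribouley (1995) treated wavelet projections, and DR adapted her argument to shrinkage. Celisse (2014) and Arlot and Lerasle (2016) give oracle inequalities and variance formulae for cross validation of projection estimators.

Closest to our density argument is the work of Lerasle, Magalhães and Reynaud-Bouret (2016). They select from finite families of kernel estimators, weighted projections included, by a penalized criterion, using exponential inequalities for $U$-statistics. A bound of the same type as our (A6) is among the conditions they verify. We claim no novelty for the Hoeffding decomposition or for such bounds. Our contribution is to show that second moments, suitably arranged, give the theorem of DR in a few steps.

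## 3. WAVELETS, FUNCTION SPACES, THE ESTIMATOR

The wavelets are those of DR. The real, compactly supported functions $\varphi,\psi\in B^r_{\infty\infty}$, $r>0$, come from an orthonormal multiresolution analysis. In particular, they are continuous and bounded. The translates of $\varphi$ reproduce polynomials of degree at most $[r]$, and $\psi$ is orthogonal to these polynomials. Put
$$\varphi_{jk}(x)=2^{j/2}\varphi(2^jx-k),\qquad \psi_{jk}(x)=2^{j/2}\psi(2^jx-k).\tag{1}$$

For $f\in L_2$ write $\alpha_{jk}=\int f\varphi_{jk}$, $\beta_{jk}=\int f\psi_{jk}$ and $\|\beta_{j\cdot}\|^2=\sum_k\beta_{jk}^2$. We use the following part of the wavelet characterization of Besov spaces (Sickel (1990); it is also the description of the norm adopted in DR):
$$0<s'<r,\quad f\in B^{s'}_{22}\quad\Longrightarrow\quad\sum_{j\ge0}2^{2js'}\|\beta_{j\cdot}\|^2<\infty.\tag{2}$$

Fix integers $j_0\le j_1$ with $j_1\ge0$, both allowed to depend on $n$. Let $\{e_\lambda\}$ be the finite orthonormal family of those $\varphi_{j_0k}$ and $\psi_{jk}$, $j_0\le j\le j_1$, which do not vanish identically on $I$. The other basis functions at these levels contribute nothing. For $v\ge0$ and $s>0$ the estimator is
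$$\tilde f_v=\sum_\lambda w_\lambda\hat c_\lambda e_\lambda,\qquad
w_\lambda=\begin{cases}1,&e_\lambda=\varphi_{j_0k},\\ (1+v2^{2js})^{-1},&e_\lambda=\psi_{jk}.\end{cases}\tag{3}$$
Here $\hat c_\lambda=\frac{a_2-a_1}{n}\sum_ie_\lambda(x_i)y_i$ in regression, and $\hat c_\lambda=\frac1n\sum_ie_\lambda(X_i)$ for densities. DR derive (3) by minimizing the $K_2$-functional between $L_2$ and $\dot B^s_{22}$. We shall only use that $0\le w_\lambda\le1$, with $w_\lambda=1$ on the scaling functions.

**Lemma 1.** *There are constants $C_1$ and $N$, depending only on $\varphi$, $\psi$ and $I$, such that:*

*(i) $\sum_\lambda e_\lambda(x)^2\le C_12^{j_1}$ for every $x$;*

*(ii) the restrictions of the $e_\lambda$ to $I$ span a space of dimension at most $C_12^{j_1}$;*

*(iii) $\sum_k\varphi_{j_0k}(x)^2\ge2^{j_0}/N$ for every $x$.*

## 4. CROSS VALIDATION IN $L_2$

### 4.1. Regression estimation

Let $\mathbf y=(y_i)$ and $\mathbf f=(f(x_i))$, and let $|\cdot|$ be the Euclidean norm. The vector of fitted values $\tilde f_v(x_i)$ is $\mathbf H\mathbf y$, where
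$$H_{il}=\frac{a_2-a_1}{n}\sum_\lambda w_\lambda e_\lambda(x_i)e_\lambda(x_l).\tag{4}$$
With $\bar h=\frac1n\operatorname{tr}\mathbf H$, the generalized full cross-validation criterion and the risk are
$$GFCV(v)=(1+\bar h)^2\,\frac1n|\mathbf y-\mathbf H\mathbf y|^2,\qquad ER(v)=\frac1nE|\mathbf H\mathbf y-\mathbf f|^2.$$

**Theorem 1.** *(Consistency of GFCV; contains Theorem 2 of DR.) In the regression model let $f$ be any real function on $I$, and put $\eta=C_1\max(1,a_2-a_1)\,2^{j_1}/n$. If $\eta<1/3$, then for every $v\ge0$ we have $ER(v)>0$ and*
$$(1-3\eta)\,ER(v)\le E(GFCV(v))-\delta^2\le(1+\eta)^2\,ER(v).\tag{5}$$
*If $\tilde v$ minimizes $E(GFCV(v))$ and $v^*$ minimizes $ER(v)$, then*
$$1\le\frac{ER(\tilde v)}{ER(v^*)}\le\frac{(1+\eta)^2}{1-3\eta}.\tag{6}$$
*In particular, let $2^{j_1}=o(n)$. Then $E(GFCV(v))\sim ER(v)+\delta^2$ uniformly in $v\ge0$. If the minimizers exist for large $n$, then $ER(\tilde v)/ER(v^*)$ tends to $1$ from above.*

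**Remark 1.** DR also assume $f\in B^{s'}_{22}$, $0<s'\le s<r$, and $j_1\to\infty$. These conditions are not needed. The key inequality is
$$\delta^2\bar h^2\le\frac{\operatorname{rank}\mathbf H}{n}\,ER(v).$$
It is implicit in DR, who pass through the bias–variance decomposition, the quantity $\operatorname{tr}\mathbf H'\mathbf H$ and a separate lemma on singular values. We obtain it in one step.

### 4.2. Density estimation

Let $\tilde f_v^{(-i)}$ be the estimator (3) computed from the $n-1$ observations other than $X_i$. Define
$$M(v)=\int\tilde f_v^2-\frac2n\sum_{i=1}^n\tilde f_v^{(-i)}(X_i),\qquad MISE(v)=E\int(\tilde f_v-f)^2.$$
Write $\hat\alpha_{j_0k}$ for the empirical coefficient of $\varphi_{j_0k}$. Following DR, put
$$T_n=\int f^2+2\Big(1+\frac1n\Big)\sum_k\alpha_{j_0k}(\hat\alpha_{j_0k}-\alpha_{j_0k}).\tag{7}$$
This quantity does not depend on $v$.

**Theorem 2.** *(Consistency of CV; contains Theorem 6 of DR.) In the density model let $f\in L_\infty\cap B^{s'}_{22}$, $0<s'<r$. Assume that*
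$$j_0\le j_1,\qquad 2^{j_1}=O(n),\qquad 2^{-j_0}=O\big(n^{-\frac1{2(1+s')}}\big).\tag{8}$$
*Then, as $n\to\infty$,*
$$\sup_{v\ge0}\,E\Big(\frac{M(v)-MISE(v)+T_n}{MISE(v)}\Big)^2\to0,\qquad E\Big(T_n-\int f^2\Big)^2\to0.$$
*In particular, for each $v\ge0$ the quotient tends to $0$ in probability, and $T_n\to\int f^2$ in probability.*

**Remark 2.** The last sentence is the conclusion of DR. They obtain it under the additional conditions $2^{j_1}=o(n)$ and $s'\le s<r$. Their proof estimates five remainder terms, using Meyer's averaging lemma and a decorrelation property of wavelets. Ours has three terms and uses neither tool. It also explains the factor $1+1/n$ in (7): with this factor $T_n$ cancels exactly the linear fluctuation of $M(v)$ carried by the scaling functions.

## 5. EXTENSIONS

**Vector parameters in regression.** The proof of Theorem 1 applies to any deterministic weights in $[0,1]$ that equal $1$ on the scaling functions, and $\eta$ does not involve $j_0$. Thus, for $\eta<1/3$, inequality (6) remains true when the expected criterion and the risk are both minimized jointly in $v$, $s$ and $j_0\le j_1$. The same holds for minimization over level-dependent weights.

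**Vector parameters in density estimation.** Replace the weights of the $\psi_{jk}$ in (3) by an arbitrary vector $\mathbf w=(w_{j_0},\dots,w_{j_1})$ in $Q_n=[0,1]^{j_1-j_0+1}$. The scaling functions keep weight $1$. Denote the resulting criterion and risk by $M(\mathbf w)$ and $MISE(\mathbf w)$.

**Theorem 3.** *(Uniform consistency of CV.) Under the assumptions of Theorem 2,*
$$E\sup_{\mathbf w\in Q_n}\frac{|M(\mathbf w)-MISE(\mathbf w)+T_n|}{MISE(\mathbf w)}\to0.$$
*Consequently, if $\hat{\mathbf w}$ is a measurable minimizer of $M$ over a non-random set $W_n\subset Q_n$, then*
$$\frac{MISE(\hat{\mathbf w})}{\inf_{\mathbf w\in W_n}MISE(\mathbf w)}\to1\quad\text{in probability}.$$

**Remark 3.** Here $MISE(\hat{\mathbf w})$ is the deterministic function $MISE$ evaluated at the random point $\hat{\mathbf w}$, as in DR. For the one-parameter family (3), DR infer the last assertion from their fixed-$v$ theorem by referring to a corollary of Tribouley (1995). Theorem 3 proves it directly, and also covers minimization in $v$ and $s$ together.

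## APPENDIX A: PROOFS AND DETAILS

**Proof of Lemma 1.** Choose $N$ so that no point lies in the supports of more than $N$ integer translates of $\varphi$, and likewise for $\psi$. Let $B$ bound $|\varphi|$ and $|\psi|$.

(i) The sum is at most $NB^2\big(2^{j_0}+\sum_{j=j_0}^{j_1}2^j\big)=NB^22^{j_1+1}$.

(ii) By multiresolution and compactness of the supports, each $e_\lambda$ is a finite linear combination of the $\varphi_{j_1+1,k}$. At most $2^{j_1+1}(a_2-a_1)+\operatorname{diam}\operatorname{supp}\varphi+1$ of these have support meeting $I$.

(iii) Constants are reproduced, so $1=\sum_k\gamma_k\varphi(x-k)$, a locally finite sum. Orthonormality gives $\gamma_k=\int\varphi$ for all $k$, and integration over $[0,1]$ gives $(\int\varphi)^2=1$. Hence $|\sum_k\varphi(x-k)|=1$. At most $N$ terms are nonzero, so $\sum_k\varphi(x-k)^2\ge1/N$ by the Cauchy–Schwarz inequality. Now rescale. $\square$

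**Proof of Theorem 1.** Write $R=ER(v)$ and $m=\operatorname{rank}\mathbf H$. By (4) and Lemma 1, $0<\bar h\le\eta$ and $m\le\eta n$.

Let $\mathbf P$ be the orthogonal projection onto the range of $\mathbf H$, and let
$$\mathbf z=\mathbf H\mathbf y-\mathbf f=\mathbf H\epsilon+(\mathbf H\mathbf f-\mathbf f).$$
Since $E\epsilon=0$, $E\epsilon\epsilon'=\delta^2\mathbf I$ and $\mathbf P\mathbf H=\mathbf H$,
$$E\langle\epsilon,\mathbf z\rangle=E\langle\mathbf P\epsilon,\mathbf z\rangle=\delta^2n\bar h.$$
Also $E|\mathbf P\epsilon|^2=\delta^2m$ and $E|\mathbf z|^2=nR$. The Cauchy–Schwarz inequality gives $(\delta^2n\bar h)^2\le\delta^2m\cdot nR$, so
$$0<\delta^2\bar h^2\le\eta R.\tag{A1}$$
As $\mathbf y-\mathbf H\mathbf y=\epsilon-\mathbf z$,
$$E(GFCV(v))-\delta^2=(1+\bar h)^2(\delta^2-2\delta^2\bar h+R)-\delta^2=(1+\bar h)^2R-(3+2\bar h)\,\delta^2\bar h^2.$$
The right-hand side is at most $(1+\eta)^2R$. By (A1) it is at least
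$$\big[1-3\eta+2\bar h(1-\eta)+\bar h^2\big]R\ge(1-3\eta)R.$$
This proves (5). For (6), use the lower bound in (5) at $\tilde v$, the inequality $E(GFCV(\tilde v))\le E(GFCV(v^*))$, and the upper bound in (5) at $v^*$. Finally, $2^{j_1}=o(n)$ means $\eta\to0$. $\square$

In the two remaining proofs, $C$ denotes constants independent of $n$ and of the weights, and $\|\cdot\|$ applied to a function is the $L_2$-norm.

**Proof of Theorem 2.** Put
$$c_\lambda=\int e_\lambda f,\qquad Z_{i\lambda}=e_\lambda(X_i)-c_\lambda,\qquad q=\sum_\lambda w_\lambda^2e_\lambda^2,\qquad D=Eq(X_1).$$

*Step 1. An identity.* Let $S_\lambda=\frac1{n(n-1)}\sum_{i\ne l}e_\lambda(X_i)e_\lambda(X_l)$. Then
$$M=\sum_\lambda\big(w_\lambda^2\hat c_\lambda^2-2w_\lambda S_\lambda\big).$$
Since $ES_\lambda=c_\lambda^2$, we have $EM=MISE-\|f\|^2$. Separating the diagonal terms of $\hat c_\lambda^2$ gives
$$M=\frac1{n^2}\sum_iq(X_i)-\sum_\lambda b_\lambda S_\lambda,\qquad b_\lambda=2w_\lambda-\Big(1-\frac1n\Big)w_\lambda^2\in[0,2w_\lambda].$$
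Now substitute
$$S_\lambda=c_\lambda^2+2c_\lambda(\hat c_\lambda-c_\lambda)+\frac1{n(n-1)}\sum_{i\ne l}Z_{i\lambda}Z_{l\lambda}.$$
On the scaling functions $b_\lambda=1+1/n$, so by (7) their linear terms cancel against $T_n-\|f\|^2$. Therefore
$$\xi:=M-MISE+T_n=(M-EM)+(T_n-\|f\|^2)=\Delta-2L-U,\tag{A2}$$
where
$$\Delta=\frac1{n^2}\sum_i\big(q(X_i)-D\big),\qquad L=\frac1n\sum_i{\sum_\lambda}'\,b_\lambda c_\lambda Z_{i\lambda},$$
$$U=\frac2{n(n-1)}\sum_{i<l}\kappa_{il},\qquad\kappa_{il}=\sum_\lambda b_\lambda Z_{i\lambda}Z_{l\lambda}.$$
The prime restricts the sum to the functions $\psi_{jk}$.

*Step 2. Three second moments.* In this step we use only that $0\le w_\lambda\le1$ and $|b_\lambda|\le2w_\lambda$. For any real numbers $u_\lambda$, orthonormality gives
$$E\Big(\sum_\lambda u_\lambda Z_{1\lambda}\Big)^2\le\int\Big(\sum_\lambda u_\lambda e_\lambda\Big)^2f\le\|f\|_\infty\sum_\lambda u_\lambda^2.\tag{A3}$$
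By Lemma 1(i) and (8), $0\le q\le Cn$. Hence
$$E\Delta^2\le n^{-3}Eq(X_1)^2\le CD/n^2.\tag{A4}$$
By (A3),
$$EL^2\le\frac Cn{\sum_\lambda}'\,b_\lambda^2c_\lambda^2.\tag{A5}$$
The variables $\kappa_{il}$, $i<l$, are orthogonal. Indeed, in a product of two different ones some observation occurs in only one factor, and integrating it out gives zero. Applying (A3) to $X_2$, conditionally on $X_1$, we get
$$E\kappa_{12}^2\le\|f\|_\infty\sum_\lambda b_\lambda^2EZ_{1\lambda}^2\le4\|f\|_\infty D,\qquad EU^2=\frac{2E\kappa_{12}^2}{n(n-1)}\le CD/n^2.\tag{A6}$$

*Step 3. Comparison with the risk.* We have
$$MISE\ge\sum_\lambda w_\lambda^2\operatorname{Var}\hat c_\lambda\ge\frac{D-\|f\|^2}{n}.$$
By Lemma 1(iii), $D\ge2^{j_0}/N$, which tends to infinity by (8). So for all large $n$, whatever the weights of the $\psi_{jk}$,
$$MISE\ge\frac D{2n},\qquad D\ge\frac{2^{j_0}}N.\tag{A7}$$
By (2), $\sum_{j\ge j_0}\|\beta_{j\cdot}\|^2=o(2^{-2j_0s'})$. Combining (A2) with (A4)–(A7) yields
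$$\frac{E\xi^2}{MISE^2}\le C\Big(\frac1D+\frac n{D^2}\sum_{j\ge j_0}\|\beta_{j\cdot}\|^2\Big)\le C2^{-j_0}+o\big(n2^{-2j_0(1+s')}\big).$$
The last bound does not depend on $v$, and it tends to zero by (8). Finally, (7) and (A3) give $E(T_n-\|f\|^2)^2\le C\|f\|^2/n$. $\square$

**Proof of Theorem 3.** Formulae (A2) and (A7) hold for every $\mathbf w\in Q_n$. Divide the $e_\lambda$ into blocks $G$: one for the scaling functions and one for each level $j$. By (8) there are $O(\log n)$ blocks. On each block the numbers $w_\lambda$ and $b_\lambda$ have constant values $w_G$ and $b_G$.

Let $D_G,\Delta_G,L_G,U_G$ be the quantities $D,\Delta,L,U$ formed with $w_\lambda=b_\lambda=1$ on $G$ and $w_\lambda=b_\lambda=0$ elsewhere. They do not depend on $\mathbf w$, and Step 2 applies to them. Moreover,
$$D=\sum_Gw_G^2D_G,\qquad\Delta=\sum_Gw_G^2\Delta_G,\qquad L=\sum_Gb_GL_G,\qquad U=\sum_Gb_GU_G.$$
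Blocks with $D_G=0$ contribute zero almost surely, and we omit them. Since $w_G\le\sqrt{D/D_G}$, identity (A2) gives
$$|\xi|\le\sqrt D\,A_1+4A_2,\qquad A_1=\sum_G\frac{|\Delta_G|+2|U_G|}{\sqrt{D_G}},\qquad A_2=\sum_G|L_G|.$$
By (A4) and (A6), $EA_1\le C(\log n)/n$. By (A5), the Cauchy–Schwarz inequality in $j$, and (2),
$$EA_2\le Cn^{-1/2}\sum_{j\ge j_0}\|\beta_{j\cdot}\|=o\big(n^{-1/2}2^{-j_0s'}\big).$$
Let $\zeta=\sup_{Q_n}|\xi|/MISE$. By (A7), $\zeta\le Cn\,(2^{-j_0/2}A_1+2^{-j_0}A_2)$. Hence, by (8),
$$E\zeta\le C2^{-j_0/2}\log n+o\big(n^{1/2}2^{-j_0(1+s')}\big)\to0.$$
For every $\mathbf w\in W_n$,
$$(1-\zeta)\,MISE(\hat{\mathbf w})\le M(\hat{\mathbf w})+T_n\le M(\mathbf w)+T_n\le(1+\zeta)\,MISE(\mathbf w).$$
On the event $\zeta<1$, the ratio in the theorem therefore lies between $1$ and $(1+\zeta)/(1-\zeta)$. $\square$
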